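\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\VL}{V^{\mathrm L}}
\newcommand{\VP}{V^{\mathrm P}}

\title{\textbf{Asymptotically First-Best Training\\ under Complete Exchange}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
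\noindent Under complete exchange, every division must give up the worker it has trained. Kitahara and Uno (2025) design strategy-proof mechanisms under which improving a worker never worsens a division's assignment. They leave open how much divisions train when training is costly. We show that in large markets divisions can be led to train efficiently, without money. In our model each division chooses a one-dimensional skill at a convex cost, and a worker's value to a division is a common, bounded function of that skill and an independent, identically distributed fit.

Our mechanism is Two-Stage Serial Dictatorship with an assignment partition drawn after training from a particular lottery. It is strategy-proof, respects improvement, and sees only rankings. As the market grows, welfare per division converges to the first best in \emph{every} equilibrium, uniformly over cost functions and over what divisions know about each other's costs. Under a H\"older condition on values, the designer needs to know only the number of divisions.

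The lottery occasionally divides the market into many small groups, and a symmetric mechanism cannot avoid this. For some H\"older value function and all large markets, zero training is an inefficient equilibrium of every symmetric mechanism that is efficient among complete exchanges, or efficient under partitions with boundedly many groups.
\end{abstract}

\noindent\textbf{Keywords:} Market design, Complete exchange, Job rotation, Respecting improvement, General training, Coordination failure, Large markets

\noindent\textbf{JEL Classification:} C78, D47, D82, J24

\section{Introduction}

A school that must hand over its teacher, or an office that must hand over its junior official, pays for training that someone else will use. This is the externality of \citet{pigou} and \citet{becker} in an extreme form, because under mandatory rotation the worker leaves with certainty. An organization that cannot verify skills, and does not move money between its divisions, has one way to reward training. It can send the division a better replacement.

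\citet{ku} formalize mandatory rotation as \emph{complete exchange} (CE) and approach the externality through an axiom. A mechanism \emph{respects improvement} (RI) if a division never loses when its worker rises in the rankings of the others. Their mechanisms work inside an \emph{assignment partition}, in which each group of divisions chooses among workers who come from outside the group. In one of them, Two-Stage Serial Dictatorship (T-SD), divisions first nominate workers and then choose in the order in which their own workers were nominated. T-SD is strategy-proof, respects improvement, and is efficient given the partition.

RI removes the penalty for training, but it need not supply a reward. Serial dictatorship with a fixed order inside each group has all three properties, and under it a division's assignment does not depend on its worker at all. Kitahara and Uno list costly investment and the choice of the partition among the matters they leave aside. We take up both.
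\begin{itemize}
\item \emph{Can a complete exchange mechanism, with no money and no knowledge of skills or costs, lead divisions to train efficiently in every equilibrium?}
\end{itemize}

An example shows the difficulty. A worker of skill $x\in[0,1]$ is worth $x$ to a division, less a mismatch that is uniform on $[0,\sigma]$ and independent across division--worker pairs. Training to level $x$ costs $x/2$, so every worker should be trained to level $1$. Suppose nobody trains. A division that trains alone still receives an untrained worker, and so it gains at most $\sigma$ under any mechanism. If $\sigma=0$, zero training is therefore an equilibrium of every mechanism. We show that any $\sigma>0$, however small, suffices to make all equilibria nearly efficient in a large market.

The mechanism is T-SD itself. What we design is a lottery over its partition and its exogenous priority. The lottery has two formats.

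\paragraph{The League Format.} With high probability, almost all divisions are split at random into two leagues that exchange workers. A small random part of each league is made to choose last. Nominations sort the workers approximately by skill, the two leagues have nearly the same skill distribution, and the late choosers provide slack. As a result, a division that supplies a worker of skill $x$ obtains a value of almost $x$ or more, provided that enough workers of at least that skill exist. Up to the top of the existing skill distribution, the division is paid as if it kept its worker. This format does not ensure that the top of the distribution is high enough.

\paragraph{The Pair Format.} With small probability, about half of the divisions are placed in groups of two, and the member whose worker is nominated earlier chooses first. The prize is small. However, when many divisions are crowded at the top of the skill distribution, a tiny amount of extra training overtakes all of them. The crowd therefore cannot stay below its efficient level.

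\paragraph{Our Contribution}

Our main result, Theorem~\ref{thm:main}, is an explicit bound on the welfare loss per division in every equilibrium of this mechanism. The benchmark is a planner who dictates training and gives every division a perfectly fitting worker, so no arrangement with money or without rotation can do better. With a suitable probability of the pair format, the bound tends to zero as the market grows. It holds for all convex costs, which may differ across divisions, and it covers mixed, correlated and Bayesian equilibria. It also implies that all but a vanishing fraction of divisions prefer rotation, in expectation, to keeping a worker of random fit (Corollary~\ref{cor:ir}).

Second, we give a new reason for restricting exchange by a partition. For a suitable value function and all large markets, every symmetric mechanism that is efficient among complete exchanges has an equilibrium with no training (Theorem~\ref{thm:neg}). The same is true of efficiency under partitions with at most $n^{1-\theta}$ groups, where $n$ is the number of divisions and $\theta>0$ is fixed. Our pair format has about $n/4$ groups.

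Third, two leagues that are fixed in advance can lose almost all the gains from training, whichever mechanism is run between them (Proposition~\ref{prop:fixed}).

\paragraph{Limitations and Scope}

The positive result concerns large markets. Its rate is slow, of order $n^{-1/12}$ in the example above, and it says nothing about a draft among twelve clubs. Skill is one-dimensional and valued alike by all divisions. Fit is independent across pairs and is learned after training. Rotation happens once, and the organization commits to a lottery that is drawn last. Neither the convexity of costs nor the variation in fit can simply be dropped (Proposition~\ref{prop:assumptions}). The negative result uses a specially constructed value function, and we do not claim it for the additive example.

\paragraph{Related Literature}

Respecting improvement goes back to \citet{bs}. It was studied for schools by \citet{hkn} and for housing markets by \citet{biro}. Assignment partitions, T-SD and its ordinal properties are due to \citet{ku}. Our concern is the level of investment that results when improvement is costly.

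Our specification of values follows \citet{lee} and \citet{ct}. The latter show, for exogenous qualities, that all Pareto efficient mechanisms are asymptotically payoff equivalent and attain the utilitarian bound. The first step in the proof of Theorem~\ref{thm:neg} is a quantitative version of that phenomenon. When qualities are chosen, the same phenomenon can remove the reward for being the first to train.

That assortative matching can price investments without money is the insight of \citet{ps}. \citet{peters} shows that equilibria of large finite games need not approach their efficient outcome. \citet{bh} obtain uniqueness by adding noise to investments, and find that the equilibrium is generically inefficient. In \citet{cmp} and \citet{ns}, efficient equilibria can coexist with coordination failures, and in \citet{gvsm}, grouping by contribution has nearly efficient equilibria alongside one with no contributions. \citet{dms} study how feedback between the two sides of a market amplifies investment incentives. In these papers matching is based on observed investments or attributes. Here the designer must elicit rankings from the competing investors themselves, and the matching rule is built so that all equilibria are nearly efficient. \citet{tomoeda} studies full implementation of efficient investment when transfers are available.

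We borrow several tools. The pair format is a rank-order tournament \citep{lr}. Random splitting for peer evaluation appears in \citet{afpt}, and small-probability perturbations that create strict incentives appear in \citet{am}. Bounding all correlated equilibria by summing the gains from small deviations is in the spirit of \citet{rs}.

\section{Assignment Problems with Training}\label{sec:model}

Let $N=\{1,\dots,n\}$ index both divisions and workers, with worker $i$ initially in division $i$. Each division $i$ reports a strict ranking $\succ_i$ of $N\setminus\{i\}$.

\begin{definition}[Assignment and Mechanism]
An \textbf{assignment} is a bijection $\mu:N\to N$ with $\mu_i\ne i$ for all $i$, where $\mu_i$ is the worker that division $i$ receives. A \textbf{deterministic mechanism} $f$ maps ranking profiles to assignments. A \textbf{mechanism} is a lottery over deterministic mechanisms. It is \textbf{symmetric} if relabeling $N$ in the profile relabels the distribution of the assignment in the same way.
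\end{definition}

Complete exchange is thus built into all our mechanisms.

\begin{definition}[Strategy-proofness and Respecting Improvement]
A deterministic mechanism $f$ is \textbf{strategy-proof (SP)} if $f_i(\succ)\succeq_i f_i(\succ_i',\succ_{-i})$ for all $i$, $\succ$ and $\succ'_i$. A profile $\succ'$ is an \textbf{improvement for $i$} over $\succ$ if it arises by moving worker $i$ weakly up in the rankings of the other divisions and changing nothing else. The mechanism \textbf{respects improvement (RI)} if $f_i(\succ')\succeq_i f_i(\succ)$ in every such case.
\end{definition}

\subsection{Skills, Values, and Costs}

\begin{definition}[Training Environment]\label{def:env}
Division $i$ chooses the \textbf{skill} $q_i\in[0,1]$ of its worker at cost $c_i(q_i)$. The function $c_i$ is continuous, convex and nondecreasing, with $c_i(0)=0$. The value of worker $j$ to division $i$ is
\[
u_{ij}=U(q_j,\eps_{ij}),
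\]
where the \textbf{fits} $\eps_{ij}$ are independent and uniform on $[0,1]$. The \textbf{value function} $U:[0,1]^2\to\mathbb R$ is continuous, nondecreasing in skill and strictly increasing in fit, with $U(x,1)=x$.
\end{definition}

The last condition measures skill by its value at a perfect fit, and costs are convex in these units. We use three characteristics of $U$:
\begin{gather*}
R=1-U(0,0),\qquad
\omega(p)=\max_{x}\,\{x-U(x,1-p)\},\\
\kappa=\tfrac12\min_{x,y}\E\,|U(x,\eps)-U(y,\eps')|,
\end{gather*}
where $\eps,\eps'$ are independent fits. All values lie in $[1-R,1]$, and $R>1$. By continuity and compactness, $\omega(p)\to0$ as $p\to0$, and $0<\kappa\le R/2$. We call $U$ \textbf{regular} if it satisfies the H\"older condition $\omega(p)=O(p^\alpha)$ for some $\alpha>0$. The \textbf{additive} value function $U(x,\eps)=x-\sigma(1-\eps)$, with $\sigma>0$, is regular and has $R=1+\sigma$ and $\omega(p)=\sigma p$.

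\subsection{Equilibrium and the First Best}

The mechanism is announced first. Each division then learns its cost function, and possibly other signals, and all divisions train simultaneously. The cost profile $c$ may have any joint distribution with $\E\, c_i(1)<\infty$. Next the fits are drawn, independently of everything before, and each division learns its own values and reports a ranking. Finally the mechanism's lottery is drawn.

Ties in values have probability zero. We evaluate mechanisms at truthful reports, which are strictly dominant in the mechanism we propose (Theorem~\ref{thm:axioms}). Let $V_i(q)$ be the expected value of the worker that division $i$ receives at skill profile $q$. Its payoff is
\[
\pi_i=V_i(q)-c_i(q_i).
\]

\begin{definition}[Equilibrium]\label{def:eq}
A joint distribution of $(c,q)$ is an \textbf{equilibrium} if, for every $i$ and every measurable deviation $x=\varphi(c_i,q_i)\in[0,1]$,
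\[
\E\,[V_i(q)-c_i(q_i)]\ \ge\ \E\,[V_i(x,q_{-i})-c_i(x)].
\]
\end{definition}

This includes the Nash and correlated equilibria for known costs. It also includes the Bayesian equilibria of every information structure in which each division knows its own cost. For each $q$, almost surely the rankings are constant in a neighborhood of $q$, so $V_i$ is continuous. A mixed Nash equilibrium therefore exists for every cost profile \citep{glicksberg}.

Let $s_i(x)=x-c_i(x)$. Write $s_i^*$ for its maximum and $q_i^*$ for its smallest maximizer. Since $u_{ij}\le q_j$ and every worker is assigned once,
\begin{equation}\label{eq:budget}
\sum_i V_i(q)\le\sum_i q_i,\qquad\text{and hence}\qquad \sum_i\pi_i\le\sum_i s_i(q_i)\le\sum_i s_i^*.
\end{equation}
The upper bound applies equally to a planner who observes everything, dictates training, uses transfers, or lets divisions keep their workers.

\begin{definition}[Welfare Loss]
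The \textbf{welfare loss} of an equilibrium is $\E\bigl[\frac1n\sum_i(s_i^*-\pi_i)\bigr]$.
\end{definition}

\section{A Randomized Complete Exchange Mechanism}\label{sec:mech}

\subsection{Assignment Partition and Two-Stage Serial Dictatorship}

The two definitions in this subsection are those of \citet{ku}.

\begin{definition}[Assignment Partition]
An \textbf{assignment partition} is a list $(N_k,X_k)_{k=1}^K$ in which the \textbf{groups} $N_k$ partition the divisions, the \textbf{choice sets} $X_k$ partition the workers, $|N_k|=|X_k|$, and $N_k\cap X_k=\emptyset$. An assignment is \textbf{efficient under the partition (EAP)} if it maps each $N_k$ onto $X_k$ and no other such assignment Pareto dominates it.
\end{definition}

\begin{definition}[T-SD]
Fix an assignment partition and an exogenous priority $\triangleright$ over divisions.
\begin{enumerate}
\item In the order $\triangleright$, each division nominates its favorite worker in its group's choice set among those not yet nominated. The \textbf{final order} ranks divisions by the time at which their own workers were nominated.
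\item In the final order, each division takes its favorite worker in its group's choice set among those not yet taken.
\end{enumerate}
\end{definition}

\subsection{Two Formats}

In the rest of this section and in Section~\ref{sec:properties}, let $n\ge300$ and put
\[
\delta=n^{-1/4},\qquad d=\lceil\delta n\rceil .
\]
Then $\delta<1/4$, $\ \delta^{-3}\le d\le\frac54\delta n$, and $n-4d\ge2$.

\begin{definition}[League Format]
Divide $N$ into six blocks with
\begin{gather*}
|A|=\lceil (n-4d)/2\rceil,\qquad |B|=\lfloor (n-4d)/2\rfloor,\qquad |A'|=|B'|=d,\\
|C_1|=d+|A|-|B|,\qquad |C_2|=d-|A|+|B|.
\end{gather*}
Use the following assignment partition, with any fixed priority that puts $N_3$ last.
\begin{center}
\begin{tabular}{@{}ccc@{}}
\toprule
$k$ & Group $N_k$ & Choice set $X_k$\\
\midrule
1 & $A\cup A'$ & $B\cup C_1$\\
2 & $B\cup B'$ & $A\cup C_2$\\
3 & $C_1\cup C_2$ & $A'\cup B'$\\
\bottomrule
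\end{tabular}
\end{center}
\end{definition}

The workers in $A'\cup B'$ are nominated last. Hence $A'$ chooses after $A$, and $B'$ chooses after $B$.

\begin{definition}[Pair Format]
Let $b=\lfloor n/4\rfloor-1$ and $m=n-4b\in\{4,5,6,7\}$. Divide $N$ into two-element blocks $P_1,\dots,P_b,Q_1,\dots,Q_b$ and remaining indices $r_1,\dots,r_m$. Write $P=\bigcup_tP_t$ and $Q=\bigcup_tQ_t$. Use the following assignment partition, with any fixed priority in which $r_{m-1}\triangleright r_m$.
\begin{center}
\begin{tabular}{@{}ccl@{}}
\toprule
Group & Choice set & \\
\midrule
$P_t$ & $Q_t$ & $t=1,\dots,b$\\
$Q$ & $P$ & \\
$\{r_1,r_2\}$ & $\{r_3,r_4\}$ & \\
$\{r_t\}$ & $\{r_{t+2}\}$ & $t=3,\dots,m$, subscripts modulo $m$\\
\bottomrule
\end{tabular}
\end{center}
\end{definition}

The nominations of the large group $Q$ decide which member of each pair $P_t$ chooses first. The last two rows absorb the remainder of $n$ and will make truthful reporting strictly optimal.

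\subsection{Randomized Two-Stage Serial Dictatorship (RT-SD)}

\begin{definition}[RT-SD]
Let $\lambda\in(0,1)$. The mechanism \textbf{RT-SD}$(\lambda)$ selects the pair format with probability $\lambda$ and the league format otherwise. It relabels the format's partition and priority by a uniformly random permutation of $N$, and runs T-SD.
\end{definition}

We refer to the outcome of the random permutation as the \emph{roles}. Let $\VL_i$ and $\VP_i$ denote expected values conditional on the league format and the pair format. Thus $V_i=(1-\lambda)\VL_i+\lambda\VP_i$.

\section{Properties of Randomized Two-Stage Serial Dictatorship}\label{sec:properties}

\begin{theorem}\label{thm:axioms}
RT-SD is symmetric. Every deterministic mechanism in its support is strategy-proof, respects improvement, and is efficient under its assignment partition. For a division with distinct values, truthful reporting is strictly dominant in RT-SD.
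\end{theorem}

\begin{theorem}\label{thm:main}
Consider a training environment with $n\ge300$, and let $\lambda\in(0,1)$. Put
\[
\eta=20R\delta+2\omega(\delta),\qquad
\beta=4\Bigl(\lambda R+\eta+\sqrt{\tfrac{\eta}{\lambda\kappa}}\Bigr).
\]
Every equilibrium of RT-SD$(\lambda)$ satisfies
\[
\E\Bigl[\frac1n\sum_{i}(s_i^*-\pi_i)^+\Bigr]\le\beta .
\]
In particular, the welfare loss is at most $\beta$. By \eqref{eq:budget}, so is the loss from inefficient training, $\E\bigl[\frac1n\sum_i(s_i^*-s_i(q_i))\bigr]$.
\end{theorem}

Here $z^+=\max\{z,0\}$. The bound does not involve the costs, and $\eta\to0$ as $n\to\infty$. Substituting for $\lambda$ gives the following.

\begin{corollary}\label{cor:limit}
The following hold as $n\to\infty$, uniformly over cost distributions and equilibria.
\begin{enumerate}
\item For every value function, RT-SD$(\min\{1/2,\eta^{1/3}\})$ has welfare loss $O(\eta^{1/3})$, which tends to zero. For additive values this is $O(n^{-1/12})$.
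\item For every regular value function, RT-SD$(1/\ln n)$ has welfare loss $O(1/\ln n)$. This mechanism depends on $n$ alone.
\end{enumerate}
\end{corollary}

We first record two facts about nominations. We then bound the return to training in each format, and finally combine the two bounds. From here to the end of the section, $\omega$ stands for $\omega(\delta)$.

\subsection{Nominations}

The first lemma is the argument of \citet{ku} for SP and RI, in the form that we need. Call the set of workers from which a division chooses in Stage~2 its \emph{menu}.

\begin{lemma}\label{lem:prefix}
Fix an assignment partition, a priority, and a division $i\in N_k$.
\begin{enumerate}
\item[(a)] The menu of $i$ does not depend on $i$'s report.
\item[(b)] After an improvement for $i$, the list of $i$'s predecessors in $N_k$ under the final order is an initial segment of the former list, and the menu of $i$ weakly expands.
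\end{enumerate}
\end{lemma}

\begin{proof}
A group's nominations depend only on its members' reports, and they occur at steps fixed by $\triangleright$. The workers of $N_k$ are nominated by other groups, so the final order on $N_k$ does not depend on reports from $N_k$. The menu of $i$ is determined by this order and by the reports of $i$'s predecessors. This proves (a).

For (b), compare Stage~1 before and after the improvement. Suppose the two runs agree up to some step. If the nominator at that step names a worker other than $i$ after the improvement, it names the same worker before it. The runs therefore agree until worker $i$ is nominated in the improved profile, which gives the claim about predecessors. Since $i\notin X_k$, the remaining predecessors rank $X_k$ as before and take the same workers.
\end{proof}

Raising $q_i$ with the fits held fixed is an improvement for $i$, and it leaves $i$'s values for the other workers unchanged. So by (b), \emph{for fixed roles and fits, raising $q_i$ never lowers the value that $i$ receives}. We call this \emph{monotonicity}.

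The second lemma says that a worker is rarely passed over for workers of clearly lower skill.

\begin{lemma}\label{lem:wait}
Fix an assignment partition, a priority, and a skill profile in which worker $i$ has skill $x$. Let $T\subseteq N\setminus\{i\}$ be a set of workers with skills at most $x-\omega$. Let $G$ be the number of workers in $T$ that lie in the same choice set as worker $i$ and are nominated before worker $i$. Then $\E\,G\le1/\delta$.
\end{lemma}

\begin{proof}
Condition on all fits except those for worker $i$. Run the nominations of the relevant group with worker $i$ deleted from its choice set, until that set is exhausted. This auxiliary run is now deterministic, and the actual run agrees with it until worker $i$ is nominated.

Let $k_1,k_2,\dots$ be the successive divisions that nominate members of $T$ in the auxiliary run. If $\eps_{k_ti}>1-\delta$, then for every $j\in T$,
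\[
u_{k_ti}>U(x,1-\delta)\ge x-\omega\ge q_j\ge u_{k_tj}.
\]
In that case worker $i$ is nominated by $k_t$ or earlier. So $G\ge t$ requires $\eps_{k_1i},\dots,\eps_{k_ti}\le1-\delta$, and $\E\,G\le\sum_{t\ge1}(1-\delta)^t\le1/\delta$.
\end{proof}

\subsection{The Return to Training in the League Format}

For a skill profile $q$, let $\bar q$ be its $(d+1)$-th largest entry. We call $\bar q$ the \emph{frontier}. At most $d$ skills exceed it. When we consider a deviation from $q$, the symbol $\bar q$ continues to denote the frontier of $q$. Put $e=17R\delta+2\omega$, and note that
\begin{equation}\label{eq:e}
e+d/n\le\eta-R\delta .
\end{equation}

\begin{lemma}\label{lem:league}
For every $q$, every $i$ and every $x\in[0,1]$,
\[
\VL_i(x,q_{-i})\ge\min\{x,\bar q\}-e .
\]
\end{lemma}

\begin{proof}
Let $y=\min\{x,\bar q\}$ and $S=\{j\ne i:q_j\ge y-\omega\}$. Then $|S|\ge d\ge\delta^{-3}$. The probability that $i\notin A\cup B$ is $4d/n\le5\delta$. Condition on $i\in A$. The case $i\in B$ is the same with groups $1$ and $2$ interchanged.

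\emph{Step 1: the choice set has a surplus of good workers.} Let $Z=|S\cap X_1|-|S\cap A|$. Of the $n-1$ remaining roles, $|A|+d$ lie in $X_1$ and $|A|-1$ lie in $A$. So $Z$ is the sum of $|S|$ draws without replacement from $n-1$ numbers in $\{-1,0,1\}$ whose total is $d+1$. Its mean is at least $\delta|S|$ and its variance is at most $|S|$. By Chebyshev's inequality,
\[
\Pr\bigl(Z<\tfrac12\delta^{-2}\bigr)\le\Pr\bigl(Z<\tfrac12\delta|S|\bigr)\le\frac4{\delta^2|S|}\le4\delta .
\]

\emph{Step 2: few predecessors supply worse workers.} Apply Lemma~\ref{lem:wait}, given the roles, to $T=N\setminus(S\cup\{i\})$. Markov's inequality gives $\Pr(G>\frac14\delta^{-2})\le4\delta$. Every predecessor of $i$ in $N_1$ belongs to $A$, and its worker lies in $X_2$ and was nominated before worker $i$. So $i$ has at most $|S\cap A|+G$ predecessors in $N_1$, and its menu contains at least $Z-G$ workers from $S$. Except with probability $8\delta$, this number is at least $\frac14\delta^{-2}$.

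\emph{Step 3: one of these workers fits well.} By Lemma~\ref{lem:prefix}(a), the menu is independent of $i$'s own fits. Given a menu with at least $\frac14\delta^{-2}$ workers from $S$, the probability that none of them has $\eps_{ij}>1-\delta$ is at most $\exp(-1/(4\delta))\le4\delta$. If one does, then $i$ obtains at least $q_j-\omega\ge y-2\omega$.

Altogether, $i$ obtains at least $y-2\omega$ except with probability $17\delta$. It always obtains at least $1-R\ge y-R$. The lemma follows.
\end{proof}

To evaluate a deviation we also need an upper bound on what a division receives without it. Such a bound holds on average, because the divisions together cannot receive more skill than they supply.

\begin{corollary}\label{cor:z}
For every $q$ there are numbers $z_i\ge0$ with $\frac1n\sum_iz_i\le\eta-R\delta$ such that, for all $i$ and $x$,
\[
\VL_i(x,q_{-i})-\VL_i(q)\ge\min\{x,\bar q\}-\min\{q_i,\bar q\}-z_i .
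\]
\end{corollary}

\begin{proof}
Set $z_i=\VL_i(q)-\min\{q_i,\bar q\}+e$. Lemma~\ref{lem:league} gives both $z_i\ge0$ and the displayed inequality. By \eqref{eq:budget}, $\sum_iz_i\le\sum_i(q_i-\bar q)^++ne\le d+ne$. Now use \eqref{eq:e}.
\end{proof}

\subsection{The Return to Training in the Pair Format}

If many divisions have almost the same skill, their total gain from small unilateral increases is quadratic in their number. It does not shrink with the size of the increase.

\begin{lemma}\label{lem:pair}
Let $h\ge2\omega$. Let $J$ be a set of divisions with $q_i+h\le1$ and $|q_i-q_j|\le h/2$ for all $i,j\in J$. Then
\[
\frac1n\sum_{i\in J}\bigl[\VP_i(q_i+h,q_{-i})-\VP_i(q)\bigr]\ \ge\ \frac\kappa5\Bigl(\frac{|J|}n\Bigr)^2-2\kappa\delta^3 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: choosing first is worth at least $\kappa$.} Suppose two divisions share two workers of skills $x\ge y$. Let $v=\frac12(\E\,U(x,\eps)+\E\,U(y,\eps))$. The first chooser expects
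\[
\E\max\{U(x,\eps),U(y,\eps')\}=v+\tfrac12\E\,|U(x,\eps)-U(y,\eps')|\ge v+\kappa .
\]
It takes the worker of skill $x$ with probability at least $1/2$, independently of the second chooser's fits. So the second chooser expects at most $v$.

\emph{Step 2: each division overtaken is a possible partner.} Condition on the set $P$, on the roles outside $P$, and on the fits of the divisions in $Q$. This determines the order in which the workers of $P$ are nominated, both at $q$ and after any deviation. The roles within $P$ are still uniform, and the fits of the divisions in $P$ are still independent and uniform.

For $i\in J\cap P$, let $a_i$ and $a_i'$ be the numbers of workers in $J\cap P$ nominated before worker $i$, at $q$ and at $(q_i+h,q_{-i})$ respectively. By deviating, $i$ overtakes at least $a_i-a_i'$ members of $P$. Each of them is its partner with probability $1/(2b-1)$, in which case $i$ expects to gain at least $\kappa$ by Step~1. By monotonicity, $i$ loses nothing in all other cases, including those in which $i\notin P$. The sum over $J$ in the lemma is therefore at least
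\[
\frac{\kappa}{2b-1}\ \E\sum_{i\in J\cap P}(a_i-a_i').
\]

\emph{Step 3: counting.} All the $a_i$ refer to the same order, so
\[
\E\sum_{i\in J\cap P}a_i=\E\binom{|J\cap P|}2=\binom{|J|}2\frac{2b(2b-1)}{n(n-1)} .
\]
Every $j\in J\setminus\{i\}$ has $q_j\le q_i+h-\omega$. Lemma~\ref{lem:wait}, applied given the roles, thus yields $\E\sum_{i\in J\cap P}a_i'\le2b/\delta$. Since $b\ge n/5$ and $2b/(2b-1)\le3/2$, the sum over $J$ is at least
\[
\kappa\Bigl(\frac{|J|(|J|-1)}{5n}-\frac3{2\delta}\Bigr)\ge\kappa\Bigl(\frac{|J|^2}{5n}-\frac2\delta\Bigr).
\]
Divide by $n=\delta^{-4}$.
\end{proof}

\subsection{Property Verification for RT-SD}

\begin{proof}[Proof of Theorem~\ref{thm:axioms}]
Symmetry follows from the uniform relabeling. Parts (a) and (b) of Lemma~\ref{lem:prefix} give SP and RI. EAP holds because Stage~2 is a serial dictatorship in each group.

A false report by $i$ reverses the order of some two workers. With positive probability the pair format is drawn with $r_1=i$ and with these two workers as $r_3$ and $r_4$. Since $r_{m-1}\triangleright r_m$, worker $r_1$ is nominated before worker $r_2$. So $i$ chooses first and takes the worse worker, whatever the others report. By SP, no other draw compensates for this loss.
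\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\ell_i=s_i^*-s_i(q_i)\ge0$ and $\gamma=\sqrt{\eta/(\lambda\kappa)}$. We consider two deviations, each of which depends only on $(c_i,q_i)$. We bound their gains for each realization of $(c,q)$ and then take expectations.

\medskip\noindent\textbf{Step 1: Over-training.} Let each division with $q_i>q_i^*$ deviate, on its own, to $q_i^*$. In the pair format it loses at most $R$. By Corollary~\ref{cor:z}, its gain is at least
\[
-(q_i-q_i^*)-z_i-\lambda R+c_i(q_i)-c_i(q_i^*)=\ell_i-z_i-\lambda R .
\]
In equilibrium no division gains in expectation. Summing over divisions gives
\begin{equation}\label{eq:over}
\E\Bigl[\frac1n\sum_{i:\,q_i>q_i^*}\ell_i\Bigr]\le\eta+\lambda R .
\end{equation}

\medskip\noindent\textbf{Step 2: Under-training.} We claim that
\begin{equation}\label{eq:under}
\E\Bigl[\frac1n\sum_{i:\,q_i\le q_i^*}\ell_i\Bigr]\le\tfrac32\lambda R+2\delta+\tfrac72\gamma .
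\end{equation}
Costs are nondecreasing, so each of these divisions has $\ell_i\le q_i^*-q_i\le1$. The claim is thus immediate if $\gamma>1$. Assume $\gamma\le1$, that is, $\eta\le\lambda\kappa$, and let
\[
h=\sqrt{\lambda\kappa\eta}.
\]
Then $2\omega\le\eta\le h\le\lambda\kappa\le\lambda R/2$, and $\eta/h=h/(\lambda\kappa)=\gamma$.

Let $H=\{i:q_i+h\le q_i^*\}$, and let each $i\in H$ deviate, on its own, to $q_i+h$. Concavity of $s_i$ gives
\[
s_i(q_i+h)-s_i(q_i)\ge\frac{h}{q_i^*-q_i}\,\ell_i\ge h\ell_i ,
\]
so the deviation costs at most $h-h\ell_i$. In the league format it returns at least $h-z_i$ if $q_i\le\bar q-h$, and at least $-z_i$ otherwise. Let $D_i\ge0$ be its return in the pair format. The net gain $\Delta_i$ satisfies
\begin{equation}\label{eq:gain}
\Delta_i\ \ge\ h\ell_i-\lambda h-z_i-h\,\mathbf 1\{q_i>\bar q-h\}+\lambda D_i .
\end{equation}

The indicator marks the divisions that are near or above the frontier, which the league format may fail to repay. At most $d\le2\delta n$ of them are above it. The others form the two sets
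\[
J_1=\{i\in H:\bar q-h<q_i\le\bar q-h/2\},\qquad J_2=\{i\in H:\bar q-h/2<q_i\le\bar q\}.
\]
Lemma~\ref{lem:pair} applies to each. For $J\in\{J_1,J_2\}$ and $\rho=|J|/n$, it gives
\[
\frac1n\sum_{i\in J}(\lambda D_i-h)\ \ge\ \frac{\lambda\kappa}5\rho^2-h\rho-2\lambda\kappa\delta^3\ \ge\ -\frac{5h^2}{4\lambda\kappa}-2\lambda\kappa\delta^3 ,
\]
where the last step minimizes over $\rho$. Thus a small crowd at the frontier matters little, and a large one is repaid by the pair format.

Now sum \eqref{eq:gain} over $H$. Since $4\lambda\kappa\delta^3\le R\delta$ and $\frac1n\sum_iz_i\le\eta-R\delta$,
\begin{align*}
\frac1n\sum_{i\in H}\Delta_i
&\ge\frac hn\sum_{i\in H}\ell_i-\lambda h-2\delta h-\eta-\frac{5h^2}{2\lambda\kappa}\\
&=h\Bigl(\frac1n\sum_{i\in H}\ell_i-\lambda-2\delta-\tfrac72\gamma\Bigr).
\end{align*}
In equilibrium the left side has nonpositive expectation. Hence
\[
\E\Bigl[\frac1n\sum_{i\in H}\ell_i\Bigr]\le\lambda+2\delta+\tfrac72\gamma .
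\]
A division outside $H$ with $q_i\le q_i^*$ has $\ell_i\le h\le\lambda R/2$. As $R>1$, this proves \eqref{eq:under}.

\medskip\noindent\textbf{Step 3: Payoffs.} By Lemma~\ref{lem:league},
\[
\pi_i\ \ge\ \VL_i(q)-\lambda R-c_i(q_i)\ \ge\ s_i^*-\ell_i-(q_i-\bar q)^+-e-\lambda R .
\]
Together with \eqref{eq:e}, this gives
\[
\frac1n\sum_i(s_i^*-\pi_i)^+\le\frac1n\sum_i\ell_i+\eta+\lambda R .
\]
By \eqref{eq:over} and \eqref{eq:under}, the expectation of the right side is at most $\frac72\lambda R+2\eta+2\delta+\frac72\gamma$. This is at most $\beta$, because $2\delta\le\eta$.
\end{proof}

\begin{remark}[Approximate Equilibria]
If deviations may gain up to $\xi$ in expectation, the same proof gives the bound $\beta+\xi+\xi/\sqrt{\lambda\kappa\eta}$. Some such sensitivity is inevitable for RT-SD. By Lemma~\ref{lem:league}, no deviation from zero training gains more than $\lambda R+\eta$.
\end{remark}

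\section{The Efficiency--Training Trade-off under Complete Exchange}\label{sec:tradeoff}

The pair format wastes good matches. It is natural to ask whether a mechanism that always assigns workers efficiently could give the guarantee of Corollary~\ref{cor:limit}. No symmetric one can.

\subsection{Efficient Mechanisms Admit an Equilibrium without Training}

\begin{definition}[Swap-Efficiency in $K$ Groups]
An assignment $\mu$ is \textbf{swap-efficient in $K$ groups} if $N$ can be split into at most $K$ sets, none of which contains divisions $i,j$ with $\mu_j\ne i$, $\mu_i\ne j$, $\mu_j\succ_i\mu_i$ and $\mu_i\succ_j\mu_j$. A mechanism has this property if every assignment that it selects with positive probability does. The sets may vary with the profile and the assignment.
\end{definition}

An assignment that is Pareto efficient among all complete exchanges, called \emph{CE-efficient} by \citet{ku}, is swap-efficient in one group. An assignment that is EAP for a partition with $K$ groups is swap-efficient in $K$ groups.

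\begin{theorem}\label{thm:neg}
For every $\theta\in(0,1)$ there are a regular value function and a number $n_0$ with the following property. Let $n\ge n_0$ and $c_i(x)=x/2$ for all $i$. Under every symmetric mechanism that is swap-efficient in $n^{1-\theta}$ groups, with truthful reports, zero training is a Nash equilibrium. Its welfare loss is at least $1/2$.
\end{theorem}

\begin{proof}
Let $a=1+4/\theta$, write $t=1-\eps$ for the mismatch, and define
\[
U(x,\eps)=\max\{-t,\ x-2t^{1/a}\}.
\]
This function satisfies Definition~\ref{def:env}, and it is regular because $\omega(p)\le2p^{1/a}$. If $t\ge x^a$, then $x-2t^{1/a}\le-t^{1/a}\le-t$, so $U(x,\eps)=-t$. In words, a little skill is of use only to a division that the worker fits very well. At zero training, $u_{ij}=-t_{ij}$, where $t_{ij}=1-\eps_{ij}$.

\medskip\noindent\textbf{Step 1: At zero training, little mismatch remains.} Let $\tau=n^{-\theta/3}$ and $\nu=3+\lceil6\tau^{-2}\ln n\rceil$. Consider a list $(i_1,w_1),\dots,(i_\nu,w_\nu)$ of distinct divisions and distinct workers. Call a pair of positions $\{k,l\}$ \emph{eligible} if $w_l\ne i_k$ and $w_k\ne i_l$. Call the list \emph{blocked} if some eligible pair has $t_{i_kw_l}\le\tau$ and $t_{i_lw_k}\le\tau$.

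At most $\nu$ pairs are ineligible, and different eligible pairs involve disjoint sets of fits. So a given list is unblocked with probability at most
\[
(1-\tau^2)^{\nu(\nu-3)/2}\le n^{-3\nu}.
\]
There are at most $n^{2\nu}$ lists. Hence all of them are blocked with probability at least $1-1/n$.

On this event, each group of a swap-efficient assignment contains fewer than $\nu$ divisions with $t_{i\mu_i}>\tau$. Otherwise $\nu$ such divisions and their assigned workers would form a blocked list, and two of them would gain from a swap. Mismatches are at most $1$, and by symmetry all divisions have the same expected mismatch. Therefore, for every $i$,
\[
-V_i(0)\ \le\ \zeta_n:=\tau+\nu n^{-\theta}+1/n=O(n^{-\theta/3}\ln n).
\]

\medskip\noindent\textbf{Step 2: No deviation pays.} Suppose division $i$ alone trains to level $x>0$. Its values for the other workers are unchanged and lie in $[-1,0]$. So $V_i$ rises by at most $\zeta_n$. Moreover, the ranking profile changes only if $t_{ji}<x^a$ for some $j$. So $V_i$ also rises by at most $nx^a$.

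If $x\le(2n)^{-\theta/4}$, then $nx^a\le x/2$. If $x>(2n)^{-\theta/4}$, then $\zeta_n\le x/2$ for all $n$ above a threshold $n_0$ that depends only on $\theta$. In both cases the return does not exceed the cost. Finally, $s_i^*=1/2$, while $\pi_i\le0$ at zero training.
\end{proof}

In this same environment, the loss of RT-SD$(1/\ln n)$ tends to zero in every equilibrium. Theorem~\ref{thm:neg} applies to every CE-efficient mechanism run with uniformly random labels. It also applies to both partition mechanisms of \citet{ku} with two uniformly random leagues and a uniformly random priority, and to our league format on its own. So a symmetric mechanism that is EAP, and whose loss vanishes in every equilibrium for every regular value function, must sometimes use $n^{1-o(1)}$ groups.

\subsection{The Role of Fit and of Convex Costs}

\begin{proposition}\label{prop:assumptions}
In each of the following departures from Definition~\ref{def:env}, zero training is a Nash equilibrium of every mechanism, for every $n\ge2$.
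\begin{enumerate}
\item Fit is irrelevant: $U(x,\eps)=x$, ties are broken in any way, and $c_i(x)=x/2$. The welfare loss is $1/2$.
\item Training has a set-up cost: $U$ is additive with $\sigma<1/2$, $c_i(0)=0$, and $c_i(x)=\sigma+x/2$ for $x>0$. The welfare loss is at least $1/2-\sigma$.
\end{enumerate}
\end{proposition}

\begin{proof}
A division that trains alone receives an untrained worker. That worker's value is $0$ in the first case and lies in $[-\sigma,0]$ in the second. So the return to training is below its cost. The losses follow from $s_i^*=1/2$ and $s_i^*=1/2-\sigma$, respectively.
\end{proof}

\section{Applications}

\subsection{Exchange between Two Fixed Leagues}

\citet{ku} suggest using the two leagues of Nippon Professional Baseball as the assignment partition for its Active Player Draft. With such a partition, one league's training is repaid only in the other league's workers. This matters when the leagues differ in their ability to train.

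\begin{proposition}\label{prop:fixed}
Let $n$ be even, and fix two leagues $N_1,N_2$ of equal size. Let $U$ be additive with $\sigma<1/4$. Let $c_i(x)=x/2$ in $N_1$ and $c_i(x)=Rx/\sigma$ in $N_2$. Then $\frac1n\sum_is_i^*=1/4$. Under every mechanism that assigns workers only across leagues, every equilibrium has expected welfare per division at most $\sigma$.
\end{proposition}

\begin{proof}
Since $R/\sigma>1$, we have $s_j\le0=s_j^*$ in $N_2$, while $s_i^*=1/2$ in $N_1$. A division $j\in N_2$ loses at most $R$ in value by deviating to zero, so $\E\,q_j\le\sigma$. A division $i\in N_1$ obtains at least $-\sigma$ by deviating to zero, so $\E\,q_i/2\le\E\,V_i(q)+\sigma$. League $N_1$ receives exactly the workers of $N_2$. Hence
\[
\sum_{i\in N_1}\E\,s_i(q_i)=\sum_{i\in N_1}\frac{\E\,q_i}2\le\sum_{j\in N_2}\E\,q_j+\frac{\sigma n}2\le\sigma n .
\]
The claim follows from \eqref{eq:budget}.
\end{proof}

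For the same values and costs, welfare per division under RT-SD$(1/\ln n)$ tends to $1/4$. Drawing the leagues after training allows divisions that train well to repay one another.

\subsection{Participation in Job Rotation}

Complete exchange cannot be individually rational at every profile, since a division may like its own worker best. An expected version nevertheless holds for most divisions. Suppose that without rotation a division keeps the worker it trains, and that this worker's fit is drawn like any other. Its payoff is then $\pi_i^0=\max_x\{\E\,U(x,\eps)-c_i(x)\}$. Let $g=\min_x\{x-\E\,U(x,\eps)\}$, which is positive.

\begin{corollary}\label{cor:ir}
Under the assumptions of Theorem~\ref{thm:main}, in every equilibrium of RT-SD$(\lambda)$, the expected fraction of divisions with $\pi_i\le\pi_i^0$ is at most $\beta/g$.
\end{corollary}

\begin{proof}
We have $\pi_i^0\le s_i^*-g$. So each such division has $s_i^*-\pi_i\ge g$, and Theorem~\ref{thm:main} gives the bound.
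\end{proof}

\section{Conclusion}

In a large organization with convex training costs and independent fit, mandatory rotation need not reduce training. T-SD with a suitably randomized partition repays a division in kind for the skill that it supplies, and a rare tournament keeps the divisions from settling together at too low a level. Every equilibrium then approaches the first best. For symmetric mechanisms, a guarantee of this kind across value functions requires occasionally forgoing efficient exchange.

We have not determined the best rate of convergence, or what can be achieved in small markets. It also remains open whether an asymmetric mechanism can combine CE-efficiency with nearly efficient training in every equilibrium, and whether the result extends to repeated rotation in which skills accumulate.

\begin{thebibliography}{99}

\bibitem[Abreu and Matsushima(1992)]{am}
D. Abreu and H. Matsushima. Virtual implementation in iteratively undominated strategies: Complete information. \emph{Econometrica}, 60:993--1008, 1992.

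\bibitem[Alon et~al.(2011)]{afpt}
N. Alon, F. Fischer, A. Procaccia, and M. Tennenholtz. Sum of us: Strategyproof selection from the selectors. In \emph{Proceedings of TARK XIII}, 2011.

\bibitem[Balinski and S\"onmez(1999)]{bs}
M. Balinski and T. S\"onmez. A tale of two mechanisms: Student placement. \emph{Journal of Economic Theory}, 84:73--94, 1999.

\bibitem[Becker(1964)]{becker}
G. S. Becker. \emph{Human Capital}. Columbia University Press, 1964.

\bibitem[Bhaskar and Hopkins(2016)]{bh}
V. Bhaskar and E. Hopkins. Marriage as a rat race: Noisy premarital investments with assortative matching. \emph{Journal of Political Economy}, 124:992--1045, 2016.

\bibitem[Bir\'o et~al.(2024)]{biro}
P. Bir\'o, F. Klijn, X. Klimentova, and A. Viana. Shapley--Scarf housing markets: Respecting improvement, integer programming, and kidney exchange. \emph{Mathematics of Operations Research}, 49, 2024.

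\bibitem[Che and Tercieux(2018)]{ct}
Y.-K. Che and O. Tercieux. Payoff equivalence of efficient mechanisms in large matching markets. \emph{Theoretical Economics}, 13:239--271, 2018.

\bibitem[Cole et~al.(2001)]{cmp}
H. L. Cole, G. J. Mailath, and A. Postlewaite. Efficient non-contractible investments in large economies. \emph{Journal of Economic Theory}, 101:333--373, 2001.

\bibitem[Dizdar et~al.(2019)]{dms}
D. Dizdar, B. Moldovanu, and N. Szech. The feedback effect in two-sided markets with bilateral investments. \emph{Journal of Economic Theory}, 182:106--142, 2019.

\bibitem[Glicksberg(1952)]{glicksberg}
I. L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the American Mathematical Society}, 3:170--174, 1952.

\bibitem[Gunnthorsdottir et~al.(2010)]{gvsm}
A. Gunnthorsdottir, R. Vragov, S. Seifert, and K. McCabe. Near-efficient equilibria in contribution-based competitive grouping. \emph{Journal of Public Economics}, 94:987--994, 2010.

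\bibitem[Hatfield et~al.(2016)]{hkn}
J. W. Hatfield, F. Kojima, and Y. Narita. Improving schools through school choice: A market design approach. \emph{Journal of Economic Theory}, 166:186--211, 2016.

\bibitem[Kitahara and Uno(2025)]{ku}
M. Kitahara and H. Uno. Complete exchange mechanisms. arXiv:2511.11278, 2025.

\bibitem[Lazear and Rosen(1981)]{lr}
E. P. Lazear and S. Rosen. Rank-order tournaments as optimum labor contracts. \emph{Journal of Political Economy}, 89:841--864, 1981.

\bibitem[Lee(2017)]{lee}
S. Lee. Incentive compatibility of large centralized matching markets. \emph{Review of Economic Studies}, 84:444--463, 2017.

\bibitem[N\"oldeke and Samuelson(2015)]{ns}
G. N\"oldeke and L. Samuelson. Investment and competitive matching. \emph{Econometrica}, 83:835--896, 2015.

\bibitem[Peters(2007)]{peters}
M. Peters. The pre-marital investment game. \emph{Journal of Economic Theory}, 137:186--213, 2007.

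\bibitem[Peters and Siow(2002)]{ps}
M. Peters and A. Siow. Competing premarital investments. \emph{Journal of Political Economy}, 110:592--608, 2002.

\bibitem[Pigou(1912)]{pigou}
A. C. Pigou. \emph{Wealth and Welfare}. Macmillan, 1912.

\bibitem[Roughgarden and Schoppmann(2015)]{rs}
T. Roughgarden and F. Schoppmann. Local smoothness and the price of anarchy in splittable congestion games. \emph{Journal of Economic Theory}, 156:317--342, 2015.

\bibitem[Tomoeda(2019)]{tomoeda}
K. Tomoeda. Efficient investments in the implementation problem. \emph{Journal of Economic Theory}, 182:247--278, 2019.

\end{thebibliography}

\end{document}
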